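# A Short Proof of the Generalized Wald Test for Simultaneous Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tests for simultaneous diagonalizability of Xu, Düker and Matteson rest on one theorem: a Wald statistic built from the truncated inverse of an estimated covariance matrix is asymptotically chi-squared, with the truncated rank as its degrees of freedom. This note proves that theorem in full generality by applying one scalar inequality to the eigenvectors of the population covariance matrix. No perturbation theorem for eigenvalues, eigenprojections or Moore–Penrose inverses is used. The same inequality gives a finite-sample error bound. The commutator-based, multi-sample and partial tests are then recovered.

## 1. Introduction

Singular limiting covariance matrices arise in goodness-of-fit testing (Moore, 1977), inference for eigenvectors (Tyler, 1981) and vector autoregressions (Lütkepohl and Burda, 1997). They complicate Wald tests because a consistent covariance estimator need not have a consistent generalized inverse. A standard remedy is to discard the singular values up to a threshold before inverting.

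Xu, Düker and Matteson (2021), henceforth XDM, use this remedy in the following setting. Given estimators of possibly asymmetric matrices $M_1,\dots,M_p\in\mathbb R^{d\times d}$, they test

$$H_0:\quad M_iV=VD_i,\quad i=1,\dots,p,$$

for some invertible $V$ and diagonal matrices $D_i$. The partial hypothesis $H_0^*$ asks for the same equations with $V\in\mathbb R^{d\times k}$ of rank $k<d$. Their feasible tests are derived from a single generalized Wald theorem, Theorem C.1 of XDM (Theorem B.1 in an earlier arXiv version). This note gives a short and complete proof of it.

The difficulty in the theorem is the consistency of the truncated inverse and of its rank. XDM place this in their Lemma 2.1, whose proof states the required local continuity without an argument. Related results have a long history. Andrews (1987) works under a condition on the rank of the estimator, Lütkepohl and Burda (1997) control the rank by truncation, and Duchesne and Francq (2015) study tests based on $\{2\}$-inverses.

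Detailed proofs in this area typically track the spectrum of the estimator. Dufour and Valéry (2011) use the total eigenprojections of Kato (1966) and Tyler (1981). Fan and Zhong (2018) and Su and Henckel (2022) match sample and population eigenvalues by Weyl's inequality, after which the eigenvectors remain to be handled. The continuity statement itself is folklore. It can also be obtained by locating the sample spectrum and then smoothing the cut-off, or by extracting convergent subsequences of singular value decompositions.

The proof below never locates a sample eigenvalue or takes a limit of sample eigenvectors. It bounds the error at each *population* eigenvector by the corresponding residual. Repeated eigenvalues need no grouping, and retained and discarded eigenvalues are treated in the same line. Consistency of the rank, which usually has to be established first, follows at the end by taking a trace.

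The ingredients are classical. Lemma 2.1 is the one-vector form of the computation behind the Frobenius-norm Lipschitz bound for matrix functions; see Kittaneh (1985), Bhatia (1997, Section VII.5) and, for singular values, Andersson, Carlsson and Perfekt (2016). For indicator functions it is a residual bound of the kind in Davis and Kahan (1970). Writing a truncated inverse as $g(S'S)S'$ is standard in regularization theory (Engl, Hanke and Neubauer, 1996). The contribution here is to combine them into a direct proof. This is possible because the Lipschitz condition is needed only at the population eigenvalues, so the jump at the threshold does no harm.

### 1.1. Applications

The theorem gives the null limits of the commutator-based, multi-sample and partial tests, which are Propositions 3.1–3.2, 4.1–4.2 and 5.1–5.2 of XDM. Their derivations are included. For the commutator, an exact identity takes the place of the delta method.

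### 1.2. Organization

Section 2 fixes the setting and states the inequality. Section 3 contains the theorem and two complements. Sections 4 and 5 treat the tests, and Section 6 concludes. Appendix A contains the entire proof of the theorem, and Appendix B contains the remaining proofs.

## 2. Preliminaries

### 2.1. Notation

All matrices are real, and all dimensions are fixed as $n\to\infty$. A prime denotes transposition and $S^+$ is the Moore–Penrose inverse. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The arrows $\xrightarrow{\mathcal D}$ and $\xrightarrow{\mathcal P}$ stand for convergence in distribution and in probability. The law $\chi^2(0)$ is the point mass at zero.

For a symmetric matrix $T=\sum_i t_iy_iy_i'$ with orthonormal eigenbasis $(y_i)$ and a Borel function $h:\mathbb R\to\mathbb R$, put $h(T)=\sum_i h(t_i)y_iy_i'$. This matrix acts as $h(t)$ on the eigenspace of $T$ for $t$, so it does not depend on the choice of basis.

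### 2.2. Assumptions

**Assumption 1.** The random vectors $X_n=c(n)(\widehat v-v)\in\mathbb R^\tau$ satisfy $X_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$, where $\Sigma$ is positive semidefinite.

**Assumption 2.** The random $\tau\times\tau$ matrices $\widehat\Sigma=\widehat\Sigma_n$ satisfy $\widehat\Sigma\xrightarrow{\mathcal P}\Sigma$.

No rate or rank condition is imposed. The estimator $\widehat\Sigma$ may depend on $X_n$ and need not be symmetric. The last assumption is used only in Sections 4 and 5.

**Assumption 3.** The estimators $A_1,\dots,A_p$ are independent, $c(n)\to\infty$, and for each $i$,

$$c(n)\operatorname{vec}(A_i-M_i)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_i),\qquad \widehat\Sigma_i\xrightarrow{\mathcal P}\Sigma_i .$$

### 2.3. Covariance estimation

Let $S=\sum_i s_iu_iw_i'$ be a singular value decomposition of a square matrix, and let $\varepsilon\ge0$. The truncation of $S$, its Moore–Penrose inverse and its rank are

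$$S(\varepsilon)=\sum_{s_i>\varepsilon}s_iu_iw_i',\qquad S^+(\varepsilon)=\sum_{s_i>\varepsilon}s_i^{-1}w_iu_i',\qquad \operatorname{rk}(S;\varepsilon)=\#\{i:s_i>\varepsilon\}.\tag{2.1}$$

The following inequality is the only tool needed to control them.

**Lemma 2.1.** *Let $\mu\in\mathbb R$, and suppose $|h(t)-h(\mu)|\le L|t-\mu|$ for all real $t$. Then, for every symmetric matrix $T$ and every vector $z$,*

$$\|h(T)z-h(\mu)z\|\le L\,\|Tz-\mu z\|.$$

The one-line proof is in Appendix A. The function $h$ may have jumps away from $\mu$.

## 3. Generalized Wald test

Define

$$\Gamma(\varepsilon)=X_n'\Sigma^+(\varepsilon)X_n,\qquad \Gamma^\#(\varepsilon)=X_n'\widehat\Sigma^+(\varepsilon)X_n,$$

and write $r=\operatorname{rk}(\Sigma;\varepsilon)$ and $\widehat r=\operatorname{rk}(\widehat\Sigma;\varepsilon)$.

**Theorem 3.1** (XDM, Theorem C.1). *Let Assumption 1 hold.*

*(i) For every $\varepsilon\ge0$, $\ \Gamma(\varepsilon)\xrightarrow{\mathcal D}\chi^2(r)$.*

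*(ii) If Assumption 2 also holds and $\varepsilon>0$ is not an eigenvalue of $\Sigma$, then*

$$\widehat\Sigma^+(\varepsilon)\xrightarrow{\mathcal P}\Sigma^+(\varepsilon),\qquad \mathbb P(\widehat r=r)\to1,\qquad \Gamma^\#(\varepsilon)\xrightarrow{\mathcal D}\chi^2(r).$$

The proof is in Appendix A. XDM abbreviate the last two conclusions as $\Gamma^\#(\varepsilon)\xrightarrow{\mathcal D}\chi^2(\widehat r)$. If $r\ge1$, they imply that the p-value computed from $\chi^2(\widehat r)$ is asymptotically uniform. If $r=0$, the statistic vanishes with probability tending to one. Since $S(\varepsilon)=SS^+(\varepsilon)S$, part (ii) also gives $\widehat\Sigma(\varepsilon)\xrightarrow{\mathcal P}\Sigma(\varepsilon)$, and hence all of XDM's Lemma 2.1.

The two complements below are not needed for the theorem. They are proved in Appendix B.

### 3.1. Error analysis

Lemma 2.1 does not require the residual to be small. It therefore gives a bound valid at every sample size.

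**Proposition 3.1.** *Let $\Sigma$ be positive semidefinite, and let $\varepsilon>0$ have distance $\delta>0$ from its spectrum. For every $S\in\mathbb R^{\tau\times\tau}$,*

$$\|S^+(\varepsilon)-\Sigma^+(\varepsilon)\|_F\le\frac{\|S-\Sigma\|_F}{\varepsilon\delta}.$$

*In particular, $|\Gamma^\#(\varepsilon)-\Gamma(\varepsilon)|\le\|X_n\|^2\|\widehat\Sigma-\Sigma\|_F/(\varepsilon\delta)$.*

For $\delta\le\varepsilon$ the constant cannot be lowered: take $\Sigma=(\varepsilon-\delta)I_\tau$ and $S=sI_\tau$ with $s\downarrow\varepsilon$.

### 3.2. Choice of the threshold

Vanishing thresholds, as in Lütkepohl and Burda (1997) and in the simulations of XDM, reduce to a fixed one.

**Corollary 3.1.** *Let Assumption 1 hold. Suppose $0<\varepsilon_n\to0$ and $\|\widehat\Sigma-\Sigma\|_F/\varepsilon_n\xrightarrow{\mathcal P}0$. Then*

$$\mathbb P\big(\operatorname{rk}(\widehat\Sigma;\varepsilon_n)=\operatorname{rk}\Sigma\big)\to1,\qquad \Gamma^\#(\varepsilon_n)\xrightarrow{\mathcal D}\chi^2(\operatorname{rk}\Sigma).$$

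**Remark 3.1.** The eigenvalue condition in Theorem 3.1(ii) cannot be dropped. Take $\Sigma=I_2$, $\varepsilon=1$, $X_n=Z\sim\mathcal N(0,I_2)$ and $\widehat\Sigma=I_2+ZZ'/(n\|Z\|^2)$. Then $\widehat r=1$, whereas $\Gamma^\#(1)=\|Z\|^2/(1+1/n)\xrightarrow{\mathcal D}\chi^2(2)$.

## 4. Two-sample test

Let $p=2$. Write $[A,B]=AB-BA$ and $\Lambda(A)=I_d\otimes A-A'\otimes I_d$, so that $\operatorname{vec}[A,B]=\Lambda(A)\operatorname{vec}B$. Put $\eta_n=\operatorname{vec}[A_1,A_2]$ and

$$\Sigma_\eta=\Lambda(M_2)\Sigma_1\Lambda(M_2)'+\Lambda(M_1)\Sigma_2\Lambda(M_1)'.$$

Define $\widehat\Sigma_\eta$ by the same formula with $A_i,\widehat\Sigma_i$ in place of $M_i,\Sigma_i$.

**Proposition 4.1.** *Under Assumption 3 and $H_0$,*

$$c(n)\eta_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_\eta),\qquad c^2(n)\,\eta_n'\Sigma_\eta^+\eta_n\xrightarrow{\mathcal D}\chi^2(\operatorname{rk}\Sigma_\eta).$$

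*If $\varepsilon>0$ is not an eigenvalue of $\Sigma_\eta$, then also*

$$c^2(n)\,\eta_n'\widehat\Sigma_\eta^+(\varepsilon)\eta_n\xrightarrow{\mathcal D}\chi^2\big(\operatorname{rk}(\Sigma_\eta;\varepsilon)\big),$$

*and $\operatorname{rk}(\widehat\Sigma_\eta;\varepsilon)=\operatorname{rk}(\Sigma_\eta;\varepsilon)$ with probability tending to one.*

The proof is in Appendix B. XDM also consider a likelihood ratio statistic. It contains a second, untruncated generalized inverse, so it is not of the form in their Theorem C.1 and is not treated here.

## 5. Multi-sample and partial tests

As in the corresponding propositions of XDM, the matrix $V$ of common eigenvectors is taken as given. Both hypotheses then impose linear restrictions

$$R\operatorname{vec}(M_i)=0,\qquad i=1,\dots,p,\tag{5.1}$$

with a deterministic matrix $R$.

Under $H_0$, let $R\operatorname{vec}(A)$ list the off-diagonal entries of $V^{-1}AV$.

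Under $H_0^*$, write $V=Q_k\widetilde V$, where $(Q_k,Q_\perp)$ is orthogonal and $\widetilde V\in\mathbb R^{k\times k}$ is invertible. Let $R\operatorname{vec}(A)$ list the off-diagonal entries of $\widetilde V^{-1}Q_k'AQ_k\widetilde V$ and all entries of $Q_\perp'AQ_k$. Then (5.1) holds because $M_iQ_k=Q_k\widetilde VD_i\widetilde V^{-1}$.

Set $\zeta_i=R\operatorname{vec}(A_i)$, $\Theta_i=R\Sigma_iR'$ and $\widehat\Theta_i=R\widehat\Sigma_iR'$.

**Proposition 5.1.** *Under Assumption 3 and (5.1),*

$$c^2(n)\sum_{i=1}^p\zeta_i'\Theta_i^+\zeta_i\xrightarrow{\mathcal D}\chi^2\Big(\sum_{i=1}^p\operatorname{rk}\Theta_i\Big).$$

*If $\varepsilon>0$ is not an eigenvalue of any $\Theta_i$, then also*

$$c^2(n)\sum_{i=1}^p\zeta_i'\widehat\Theta_i^+(\varepsilon)\zeta_i\xrightarrow{\mathcal D}\chi^2\Big(\sum_{i=1}^p\operatorname{rk}(\Theta_i;\varepsilon)\Big),$$

*and $\sum_i\operatorname{rk}(\widehat\Theta_i;\varepsilon)=\sum_i\operatorname{rk}(\Theta_i;\varepsilon)$ with probability tending to one.*

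The proof is in Appendix B.

## 6. Conclusions

The generalized Wald theorem needs only the spectral theorem, a bound on a scalar difference quotient, and the elementary rules for stochastic limits. The same argument quantifies the cost of estimating the covariance matrix. The effect of estimating $V$ in Section 5 and limit theory in growing dimension are separate questions, which this note does not address.

## Appendix A. Proof of the generalized Wald test

**Proof of Lemma 2.1.** Expanding $z$ in an orthonormal eigenbasis $(y_i)$ of $T$ gives

$$\|h(T)z-h(\mu)z\|^2=\sum_i\big(h(t_i)-h(\mu)\big)^2(y_i'z)^2\le L^2\sum_i(t_i-\mu)^2(y_i'z)^2=L^2\|Tz-\mu z\|^2.\qquad\square$$

**Proof of Theorem 3.1.** Fix an orthonormal basis $z_1,\dots,z_\tau$ with $\Sigma z_j=\lambda_jz_j$, where $\lambda_j\ge0$.

(i) By Assumption 1, the variables $z_j'X_n$ converge jointly to independent $\mathcal N(0,\lambda_j)$ variables. Hence

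$$\Gamma(\varepsilon)=\sum_{\lambda_j>\varepsilon}\frac{(z_j'X_n)^2}{\lambda_j}\xrightarrow{\mathcal D}\chi^2(r).$$

(ii) Let $g(t)=1/t$ for $t>\varepsilon^2$ and $g(t)=0$ otherwise. In the notation of (2.1), $S'S=\sum_is_i^2w_iw_i'$. So every square matrix $S$ satisfies

$$S^+(\varepsilon)=g(S'S)S',\qquad \operatorname{rk}(S;\varepsilon)=\operatorname{tr}\big(S^+(\varepsilon)S\big).\tag{A.1}$$

The function $g$ is bounded, and it is differentiable at $\lambda_j^2$ because $\lambda_j^2\ne\varepsilon^2$. Its difference quotients at $\lambda_j^2$ are therefore bounded in absolute value by a constant $L_j$. Lemma 2.1, with $T=\widehat\Sigma'\widehat\Sigma$, $\mu=\lambda_j^2$ and $z=z_j$, gives

$$\big\|\big(g(\widehat\Sigma'\widehat\Sigma)-g(\Sigma^2)\big)z_j\big\|\le L_j\big\|(\widehat\Sigma'\widehat\Sigma-\Sigma^2)z_j\big\|\xrightarrow{\mathcal P}0 .$$

The $z_j$ form a basis, so $g(\widehat\Sigma'\widehat\Sigma)\xrightarrow{\mathcal P}g(\Sigma^2)$. By Assumption 2, the first identity in (A.1) now yields $\widehat\Sigma^+(\varepsilon)\xrightarrow{\mathcal P}\Sigma^+(\varepsilon)$, and the second yields $\widehat r\xrightarrow{\mathcal P}r$. As ranks are integers, $\mathbb P(\widehat r=r)\to1$.

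Finally, $X_n$ is bounded in probability, so

$$\Gamma^\#(\varepsilon)-\Gamma(\varepsilon)=X_n'\big(\widehat\Sigma^+(\varepsilon)-\Sigma^+(\varepsilon)\big)X_n\xrightarrow{\mathcal P}0 .$$

Part (i) and Slutsky's lemma complete the proof. $\square$

## Appendix B. Complementary proofs

**Proof of Proposition 3.1.** Let $f(t)=1/t$ for $|t|>\varepsilon$ and $f(t)=0$ otherwise. If $\big||\mu|-\varepsilon\big|\ge\delta$, then

$$|f(t)-f(\mu)|\le\frac{|t-\mu|}{\varepsilon\delta}\qquad\text{for all }t.\tag{B.1}$$

There are three cases to check.

- If neither $|t|$ nor $|\mu|$ exceeds $\varepsilon$, the left side is zero.
- If exactly one does, the left side is at most $1/\varepsilon$, and $|t-\mu|\ge\delta$.
- If both do, the left side equals $|t-\mu|/|t\mu|$, and $|t\mu|\ge\varepsilon\delta$.

Consider the Jordan–Wielandt matrix

$$J(S)=\begin{pmatrix}0&S\\S'&0\end{pmatrix}.$$

It is symmetric, with eigenvalues $\pm s_i$ and orthonormal eigenvectors $(u_i',\pm w_i')'/\sqrt2$. Since $f$ is odd, $f(J(S))=J(S^+(\varepsilon)')$.

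The eigenvalues of $J(\Sigma)$ are $\pm\lambda_j$, and (B.1) holds at each of them. Apply Lemma 2.1 with $T=J(S)$ to each vector of an orthonormal eigenbasis of $J(\Sigma)$, and sum the squares. This gives

$$\|f(J(S))-f(J(\Sigma))\|_F\le\frac{\|J(S)-J(\Sigma)\|_F}{\varepsilon\delta}.$$

The first claim follows because $J$ is linear and $\|J(B)\|_F=\sqrt2\|B\|_F$. The second follows from $|x'Bx|\le\|x\|^2\|B\|_F$. $\square$

**Proof of Corollary 3.1.** The hypotheses imply Assumption 2. Fix $\varepsilon_0>0$ smaller than every positive eigenvalue of $\Sigma$. By the hypotheses and Theorem 3.1, with probability tending to one,

$$\|\widehat\Sigma-\Sigma\|_F\le\varepsilon_n\le\varepsilon_0\qquad\text{and}\qquad\operatorname{rk}(\widehat\Sigma;\varepsilon_0)=\operatorname{rk}\Sigma .$$

On this event, let $W$ be the span of the right singular vectors of $\widehat\Sigma$ whose singular values exceed $\varepsilon_n$. Every nonzero $x\in W$ satisfies $\|\widehat\Sigma x\|>\varepsilon_n\|x\|\ge\|(\widehat\Sigma-\Sigma)x\|$, so $\Sigma x\ne0$. Thus

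$$\operatorname{rk}(\widehat\Sigma;\varepsilon_n)=\dim W\le\operatorname{rk}\Sigma=\operatorname{rk}(\widehat\Sigma;\varepsilon_0).$$

Consequently no singular value of $\widehat\Sigma$ lies in $(\varepsilon_n,\varepsilon_0]$, and $\widehat\Sigma(\varepsilon_n)=\widehat\Sigma(\varepsilon_0)$. Both claims follow from Theorem 3.1 at $\varepsilon_0$. $\square$

**Proof of Proposition 4.1.** Put $E_i=A_i-M_i$. Under $H_0$ the matrices $M_1$ and $M_2$ commute, so $[A_1,A_2]=[M_1,E_2]-[A_2,E_1]$. Therefore

$$c(n)\eta_n=\Lambda(M_1)\,c(n)\operatorname{vec}E_2-\Lambda(A_2)\,c(n)\operatorname{vec}E_1 .$$

The vectors $c(n)\operatorname{vec}E_i$ converge jointly to independent $\mathcal N(0,\Sigma_i)$ vectors. Also $A_i\xrightarrow{\mathcal P}M_i$, because $c(n)\to\infty$. Slutsky's lemma gives $c(n)\eta_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_\eta)$ and $\widehat\Sigma_\eta\xrightarrow{\mathcal P}\Sigma_\eta$. Now apply Theorem 3.1(i) with threshold $0$ and Theorem 3.1(ii) with threshold $\varepsilon$. $\square$

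**Proof of Proposition 5.1.** By (5.1), $\zeta_i=R\operatorname{vec}(A_i-M_i)$. By independence, Assumptions 1 and 2 hold with

$$X_n=c(n)(\zeta_1',\dots,\zeta_p')',\qquad\Sigma=\operatorname{blkdiag}(\Theta_1,\dots,\Theta_p),\qquad\widehat\Sigma=\operatorname{blkdiag}(\widehat\Theta_1,\dots,\widehat\Theta_p).$$

Singular value decompositions of the blocks combine into one of the whole matrix. Truncated inverses are therefore computed block by block, and truncated ranks add. Apply Theorem 3.1(i) with threshold $0$ and Theorem 3.1(ii) with threshold $\varepsilon$. $\square$
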